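# The Accuracy–Complexity Trade-off in AoA Estimation from Covariance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast subspace methods estimate angles of arrival (AoA) from a few columns of the sample covariance. We determine, up to logarithmic factors, how much accuracy this saving costs. The setting is a uniform linear array with $M$ elements, a fixed number $K$ of targets, and $N\ge 2M$ Gaussian snapshots, with $N$ and the signal-to-noise ratio (SNR) at most polynomial in $M$. For every budget of $q\ge CM\log M$ covariance entries, we give an estimator that reads uniformly sampled columns and uses $O(q\log M)$ arithmetic operations. On each individual scene it matches every adaptive algorithm that reads $q$ entries, up to a factor $O(\log^2M)$ in the number of snapshots. The targets may be coherent, arbitrarily close and of very different powers. If their spatial frequencies are $\delta/M$ apart, $\delta\le1$, and their source covariance is at least $\rho$ times the noise level, the minimax squared error is, up to logarithms and above the resolution limit,
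$$\frac{1}{NM^3\rho_e}\Big(1+\frac{M}{q\rho_e}\Big),\qquad \rho_e=\rho\,\delta^{2K-2}.$$
We also determine the resolution limit as a function of $q$.

## I. Introduction

Massive-MIMO radar obtains fine angular resolution from a large number $M$ of channels. The same number makes the processing expensive: the sample covariance $S$ has $M^2$ entries, and MUSIC [2] requires its eigendecomposition.

Several methods therefore use only part of $S$. They include the propagator method [3] and methods based on the Nyström approximation [4], [5]. Li, Wang, Zhang, Cao and Zhao [1] sample $p$ columns of $S$ and compute a signal subspace in $O(p^2M)$ time. They bound the resulting pseudo-spectrum from below, and their simulations show the same angle error as standard MUSIC. They conclude that high resolution and linear complexity are compatible, and propose extending the sketch to maximum-likelihood estimation.

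A bound on the pseudo-spectrum does not settle this compatibility. It leaves open how accurate the angles can be for a given cost, and whether a better choice of entries would help.

Other available theory addresses different questions. The Cramér–Rao theory and weighted subspace fitting [6], [7] concern the full covariance as $N\to\infty$. The finite-sample analyses of MUSIC and ESPRIT in [8], [9] use all the data and a nonsingular source covariance. Sparse Fourier algorithms need no separation [10], [11], but they treat adversarial noise and their errors scale with the total noise energy. The bounds in [12] count entries of the snapshots. Lower bounds for adaptive matrix–vector queries to Wishart matrices [13] rely on rotation invariance, which entry queries lack. The comparison of partially observed Wishart and Gaussian matrices in [14] is for fixed patterns of entries.

This paper gives matching upper and lower bounds, for fixed $K$ and the Gaussian model of Section II. The contributions are as follows.

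- **An estimator with near-linear cost.** It reads the sketch of [1], with $q=pM$ entries and $p\ge C\log M$, and uses $O(q\log M)$ operations. Its output satisfies $D^2\le C\log M$, where $D$ is an explicit measure of misfit that depends on the budget (Theorem 1).
- **A converse for every scene.** If a set of angles has $D^2\le c/(1+M\log M/N)$, then no adaptive algorithm reading $q$ entries can rule it out, whatever its computing power (Theorem 2). Uniform column sampling is therefore optimal on each scene, up to logarithms.
- **The price of speed.** For separated targets with nonsingular source covariance, we obtain the minimax error and the resolution limit as functions of $q$, up to logarithms (Theorem 3). Near-linear time suffices for well-separated targets at constant SNR. Near the resolution limit it can cost a power of $M$.

Section II sets up the model, Section III describes the estimator, and Section IV states the bounds. Section V interprets them and Section VI concludes. All proofs are in the Appendix.

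*Notation.* $X^*$ is the conjugate transpose. $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ are the spectral, Frobenius and largest-entry norms. Distances between frequencies are taken modulo $2\pi$. Total variation distance is written TV, and $L=\log M$. We fix an integer $K\ge1$ and an exponent $\alpha\ge2$. The constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and $\alpha$. Throughout, $M$ is larger than a constant depending on $K$ and $\alpha$.

## II. AoA Estimation with a Budget of Entries

### A. System Model

A target at angle $\theta$ has spatial frequency $\omega=\pi\sin\theta$ and steering vector $a(\omega)=(e^{im\omega})_{m=0}^{M-1}$. We measure errors in $\omega$. For a finite set $\Omega$, let $A(\Omega)$ be the matrix of its steering vectors and $\mathcal A(\Omega)$ their span. Let $\Pi_\Omega$ be the orthogonal projector onto this span, and $\Pi_\Omega^\perp=I-\Pi_\Omega$.

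A *scene* supported on $\Omega$ is a matrix
$$T=A(\Omega)\,P\,A(\Omega)^*,\qquad |\Omega|\le K,\quad P\succeq0,\quad \|T\|\le M^\alpha .$$
The source covariance $P$ may be singular. The data are
$$S=\frac1N\sum_{n=1}^Ny_ny_n^*,\qquad y_n\overset{\text{iid}}{\sim}\mathcal{CN}(0,\sigma^2R),\qquad R=I+T,\qquad 2M\le N\le M^\alpha .$$
Our estimator does not know $\sigma$. The lower bounds hold even if $\sigma$ is known.

### B. Access Model

As in [1], the input is $S$. A *$q$-entry algorithm* reads at most $q$ entries of $S$. It may be randomized, and each position may depend on all earlier answers. Any algorithm that runs in time $q$ on the input $S$ is of this type. We write
$$q=pM,\qquad 1\le p\le M,\qquad \kappa=M/p,\qquad \chi=1+ML/N .$$
Thus $\chi\le2$ when $N\ge M\log M$, and $\chi\le\log M$ always.

Let $\mathrm{TV}_q(T,T')$ be the supremum, over $q$-entry algorithms, of the TV distance between the output laws under $T$ and under $T'$.

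### C. A Measure of Misfit

Let $(\lambda_l,\phi_l)_{l\le M}$ be the eigenpairs of $T$, with $\lambda_1\ge\lambda_2\ge\cdots$. For a candidate set $\Omega'$, define
$$D(\Omega';T)^2=N\operatorname{tr}\big[\Pi_{\Omega'}^\perp T^2(T+\kappa I)^{-1}\big]=N\sum_l\frac{\lambda_l^2}{\lambda_l+\kappa}\,\|\Pi_{\Omega'}^\perp\phi_l\|^2. \tag{1}$$
For $\kappa=1$, this is the population version of the weighted subspace fitting criterion of Viberg and Ottersten [7]. Our results show that a budget of $q$ entries replaces the unit noise level in their weights by $M^2/q$.

## III. Sketched Least-Squares Method

The method first finds at most $K$ narrow frequency windows. It then compresses the sketch to $O(\log M)$ beams in those windows and fits $K$ steering vectors. Flat filters and polynomial models of a window are borrowed from sparse Fourier interpolation [10].

Let $b$ be a large constant. Lemma 3 constructs a taper $w\in[0,1]^M$ and a radius $r=O(L/M)$ such that
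$$\Big|\sum_mw_me^{im\omega}\Big|\le M^{-b}\qquad\text{for }|\omega|\ge r. \tag{2}$$
For $\omega$ in the grid $\mathbb G=\{2\pi j/M:0\le j<M\}$, put $u_\omega=M^{-1/2}(w_me^{im\omega})_m$.

The *window* of $\gamma\in\mathbb G$ is the arc $|\omega-\gamma|\le(2K+1)r$. Let $a_\gamma(\omega)$ be the Taylor polynomial of $a(\omega)$ at $\gamma$ of degree $d$. Since $Mr=O(L)$, we can take $d=O(L)$ such that $\|a_\gamma(\omega)-a(\omega)\|\le M^{-b}$ on the window. For $\Gamma\subset\mathbb G$, let
$$V_\Gamma=\operatorname{span}\{(m^je^{im\gamma})_m:\ \gamma\in\Gamma,\ 0\le j\le d\}.$$

Put $\varepsilon=\sqrt{L/N}$. The constant $C_0$ below is fixed in (10).

**Algorithm 1.**

1. *Sampling.* Draw a uniformly random set $\mathcal I$ of $p$ indices and read these columns of $S$. Let $J$ be the coordinate projector onto $\mathcal I$. Divide the columns by the least eigenvalue of the principal submatrix on the first $K+1$ indices of $\mathcal I$. Below, $S$ denotes the matrix rescaled by this factor.
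2. *Scan.* Start with $\Gamma=\emptyset$ and define
$$t_\Gamma(\omega)=\max_{0\ne v\in J(V_\Gamma+\mathbb Cu_\omega)}\frac{|u_\omega^*(S-I)v|}{\sqrt{v^*Sv}},$$
where an empty maximum is $0$. While $|\Gamma|<K$ and some $\omega\in\mathbb G$ at distance more than $2r$ from $\Gamma$ has $t_\Gamma(\omega)>2C_0\varepsilon$, add one such $\omega$ to $\Gamma$.
3. *Compression.* If $\Gamma=\emptyset$, return $\hat\Omega=\emptyset$. Otherwise compute a basis matrix $B$ of $JV_\Gamma$ with $B^*SB=I$, and set $Z=(S-I)B$.
4. *Fit.* Minimize, to within $1/N$,
$$\big\|Z-[a_{\gamma_1}(\omega_1),\dots,a_{\gamma_K}(\omega_K)]X\big\|_F^2+M^{-b}\|X\|_F^2 \tag{3}$$
over $\gamma_k\in\Gamma$, points $\omega_k$ in the window of $\gamma_k$, and matrices $X$. Return the set $\hat\Omega$ of fitted frequencies.

The matrix $S$ is applied only to vectors supported on $\mathcal I$, so no other entries are needed.

## IV. Performance Bounds

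### A. Upper Bound

**Theorem 1.** *Let $C\log M\le p\le M$. For every scene $T$, Algorithm 1 reads $q=pM$ entries and uses $O(q\log M)$ operations in exact real arithmetic. With probability at least $1-1/M$, it returns a set of at most $K$ frequencies with*
$$D(\hat\Omega;T)^2\le C\log M .$$

The proof is in Appendix C.

### B. Lower Bound

For any $M\times M$ matrix $X$, define the norm
$$\|X\|_T^2=N\sum_{k,l}\frac{|\phi_k^*X\phi_l|^2}{\lambda_k+\lambda_l+\kappa}.$$

**Theorem 2.** *Let $1\le p\le M$ and $q=pM$.*

*(a) Any two scenes satisfy $\mathrm{TV}_q(T,T')\le C\sqrt\chi\,\|T'-T\|_T$.*

*(b) For every scene $T$ and every set $\Omega'$ of at most $K$ frequencies, the scene $T'=\Pi_{\Omega'}T\,\Pi_{\Omega'}$, which is supported on $\Omega'$, satisfies*
$$\mathrm{TV}_q(T,T')\le C\sqrt\chi\,D(\Omega';T).$$

The competing algorithm may know both $T$ and $T'$. The proof is in Appendix D.

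Since $D^2$ is proportional to the number of snapshots, Theorems 1 and 2(b) combine at once into the following statement.

**Corollary 1 (optimality on each scene).** *Let $C\log M\le p\le M$ and $0<\eta<1$. Run Algorithm 1 on $N'=\lceil C\eta^{-2}\chi N\log M\rceil$ snapshots of a scene $T$, where $N'\le M^\alpha$. With probability at least $1-1/M$, its output supports a scene that no $q$-entry algorithm using $N$ snapshots can distinguish from $T$ with advantage more than $\eta$.*

### C. Accurate AoA Estimation

Let $0<\delta\le1$ and $0<\rho\le M^{\alpha-2}$. Let $\mathcal S(\delta,\rho)$ consist of the scenes with exactly $K$ targets, pairwise at least $\delta/M$ apart, and $P\succeq\rho I$. For an estimate with at most $K$ points, put
$$\mathrm{err}=\max_{\omega\in\Omega}\min_{\hat\omega\in\hat\Omega}|\omega-\hat\omega|.$$
Define
$$\rho_e=\rho\,\delta^{2K-2},\qquad e_*=\big[NM^3\rho_e\min(1,p\rho_e)\big]^{-1/2}.$$

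**Theorem 3.**

*(a) Let $C\log M\le p\le M$ and $e_*\sqrt{\log M}\le c\,\delta/M$. On every scene in $\mathcal S(\delta,\rho)$, Algorithm 1 achieves*
$$\mathrm{err}\le Ce_*\sqrt{\log M}$$
*with probability at least $1-1/M$.*

*(b) Let $1\le p\le M$. For every $pM$-entry algorithm there is a scene in $\mathcal S(\delta,\rho)$ on which*
$$\mathrm{err}\ge c\min\{e_*/\sqrt\chi,\ \delta/M\}$$
*with probability at least $1/3$.*

The proof is in Appendix E.

## V. Complexity versus Accuracy

All statements in this section hold up to logarithmic factors.

**Accuracy.** By Theorem 3, the budget enters the squared error through the factor $1+1/(p\rho_e)$. When $1/M\le\rho_e\le1$ and the targets are resolvable, about $M/\rho_e$ entries are necessary and sufficient for full-data accuracy. For well-separated targets at constant SNR, this is a linear budget, in line with the simulations of [1].

**Resolution.** The targets can be located to a small fraction of their spacing when $e_*\lesssim\delta/M$, and in the worst case not otherwise. The resolution limit, when it is at most $1$, is therefore
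$$\delta_*(q)=\max\Big\{(NM\rho)^{-1/(2K)},\ (Nq\rho^2)^{-1/(4K-2)}\Big\}. \tag{4}$$
The exponent $2K-1$ behind the second term is familiar from deterministic super-resolution [15]. Here the effective noise-to-signal ratio is $1/(\rho\sqrt{Nq})$.

Table I evaluates (4) in one example. There, the full-data resolution requires $M^{2-o(1)}$ entries.

*Table I. Two targets, $N=2M$, constant SNR.*

| Entries read and running time | Resolution limit $\delta_*$ |
|---|---|
| $M$ | $M^{-1/3}$ |
| $M^{1+t}$, $0\le t\le1$ | $M^{-(2+t)/6}$ |
| $M^2$ | $M^{-1/2}$ |

**Scope.** The lower bounds concern access to entries of $S$. They do not cover algorithms that process the raw snapshots in other ways. The constants are not optimized and grow quickly with $K$. The final fit uses a general decision procedure for polynomial inequalities, and we make no claim about its practical speed.

## VI. Conclusion

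For fixed $K$ and the Gaussian model of Section II, the misfit (1) describes, up to logarithms, what $q\ge CM\log M$ covariance entries reveal about the angles. Uniformly sampled columns contain this information, and it can be extracted in $O(q\log M)$ operations. The conflict between speed and resolution is nevertheless real, and (4) gives its size. Sharp constants, growing $K$ and the range $N<2M$ remain open.

## Appendix

### A. Analysis of Steering Vectors

Lemma 1 is a discrete form of a known inequality for exponential sums [16], [10]. Lemma 2 uses the dual-polynomial method for Vandermonde matrices [17]. We include short proofs.

**Lemma 1.** *If $|\Omega|\le2K$ and $f\in\mathcal A(\Omega)$, then $|f_m|^2\le C\|f\|^2/M$ for all $m$. Equivalently, $\|\Pi_\Omega e_m\|^2\le C/M$.*

*Proof.* Let $\Omega=\{\omega_1,\dots,\omega_k\}$ and $n=\lfloor(M-1)/(4K)\rfloor$. Put
$$g_j(z)=1-\frac1n\sum_{l=1}^n(ze^{-i\omega_j})^l,\qquad \prod_jg_j(z)=1-\sum_{l=1}^{kn}c_lz^l .$$
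The product vanishes at every $e^{i\omega_j}$, so $f_m=\sum_lc_lf_{m+l}$ for $m\le(M-1)/2$.

On the unit circle, $|g_j|\le2$ and $1-g_j$ has mean square $1/n$. Telescoping the product gives $(\sum|c_l|^2)^{1/2}\le2^k/\sqrt n$, and Cauchy–Schwarz proves the claim. For the remaining $m$, reverse the order of the coordinates. ∎

**Lemma 2.** *If $|\Omega'|\le K$, then*
$$\|\Pi_{\Omega'}^\perp a(\omega)\|\ge c\sqrt M\prod_{\omega'\in\Omega'}\min(1,M|\omega-\omega'|).$$
*If $|\Omega|\le K$ and its points are at least $\delta/M$ apart, with $\delta\le1$, then $\sigma_{\min}(A(\Omega))\ge c\sqrt M\delta^{K-1}$.*

*Proof.* Assume $\omega\notin\Omega'$. For $\omega'\in\Omega'$, let $n'=\min(\lfloor M/(2K)\rfloor,\lfloor\pi/|\omega-\omega'|\rfloor)$. Then
$$|e^{in'\omega}-e^{in'\omega'}|\ge c\min(1,M|\omega-\omega'|).$$
Compose the maps $f\mapsto(f_{m+n'}-e^{in'\omega'}f_m)_m$ over all $\omega'\in\Omega'$. The composition has norm at most $2^K$ and annihilates $\mathcal A(\Omega')$. It sends $a(\omega)$ to a vector with at least $M/2$ entries, each of modulus $\prod_{\omega'}|e^{in'\omega}-e^{in'\omega'}|$. This proves the first claim.

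The second follows from $\|A(\Omega)x\|\ge|x_k|\,\|\Pi^\perp_{\Omega\setminus\{\omega_k\}}a(\omega_k)\|$. ∎

**Lemma 3.** *There is $c_0\in(0,1)$, depending only on $K$, with the following property. For each fixed $b$ there are $w\in[0,1]^M$ and $r=O(L/M)$ that satisfy (2) and*
$$\max_{\omega\in\mathbb G}|u_\omega^*f|\ge c_0\|f\|\qquad\text{whenever } f\in\mathcal A(\Omega),\ |\Omega|\le K .$$

*Proof.* Let $\xi>0$ be small. Put $\ell=\lceil(b+1)\log_2M\rceil$, $n=\lfloor\xi M/\ell\rfloor$ and $r=2\pi/n$. Let $w$ be the indicator of $\{0,\dots,M-1-\ell(n-1)\}$, convolved with $\ell$ copies of the uniform distribution on $\{0,\dots,n-1\}$. For $|\omega|\ge r$, the Fourier transform of each copy has modulus at most $1/2$. This gives (2). Also $w_m=1$ for $m_0\le m\le M-1-m_0$, where $m_0=\lceil\xi M\rceil$.

The $M\times M$ matrix with entries $(wf)_{(j+k)\bmod M}$ has singular values $\sqrt M|u_\omega^*f|$, $\omega\in\mathbb G$. Take its submatrix with
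$$m_0\le j\le m_0+m_1,\qquad 0\le k\le m_1,\qquad m_1=\lfloor(M-1-2m_0)/2\rfloor .$$
The entries of this submatrix are $f_{j+k}$, so its rank is at most $K$.

All but $4m_0+1$ coordinates of $f$ occur in it at least $m_0$ times. By Lemma 1, these coordinates carry at least half of $\|f\|^2$ if $\xi$ is small. The squared spectral norm of the submatrix is thus at least $\xi M\|f\|^2/(2K)$. ∎

### B. Analysis of Adaptive Entry Queries

In the proofs we may take $\sigma=1$. We use the following standard consequence of Pinsker's inequality. If $\|R^{-1/2}(R'-R)R^{-1/2}\|\le1/2$, then $n$ samples from $\mathcal{CN}(0,R)$ and from $\mathcal{CN}(0,R')$ satisfy
$$\mathrm{TV}^2\le n\,\|R^{-1/2}(R'-R)R^{-1/2}\|_F^2. \tag{5}$$

The next lemma builds on the familiar principle that a one-sided smoothness bound for a log-density passes to its marginals. Because the bound is pointwise, it survives adaptivity.

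**Lemma 4.** *Let $W$ be a sum of $n\ge1.4M$ independent matrices $yy^*$ with $y\sim\mathcal{CN}(0,R)$ and $R\succeq I$. Let $H_0,H_1$ be fixed Hermitian matrices. The outputs of a $q$-entry algorithm on $W+H_0$ and on $W+H_1$ satisfy*
$$\mathrm{TV}^2\le C\,q\,\|H_1-H_0\|_{\max}^2/n .$$

*Proof.* Fix the random bits of the algorithm. It can add a known matrix to its input, so we may take the inputs to be $W\pm H$ with $H=(H_1-H_0)/2$. We may also assume that it reads exactly $\min(q,M(M+1)/2)$ distinct entries on or above the diagonal.

The density of $W$ is $f(X)\propto\det(X)^{n-M}e^{-\operatorname{tr}R^{-1}X}$ for $X\succ0$, and zero elsewhere. For $X\succ0$ and Hermitian $G$, we claim that
$$\sqrt{f(X+G)f(X-G)}\ge f(X)\Big(1-\frac{n-M}2\|X^{-1}\|^2\|G\|_F^2\Big). \tag{6}$$
Let $x_j$ be the eigenvalues of $X^{-1/2}GX^{-1/2}$. If some $|x_j|\ge1$, the right side is nonpositive. Otherwise the left side is
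$$f(X)\prod_j(1-x_j^2)^{(n-M)/2}\ge f(X)\Big(1-\frac{n-M}2\sum_jx_j^2\Big),$$
which proves (6).

For an ordered list $Q$ of positions, let $f_Q$ be the marginal density of $W_Q$. Let $\mathcal E_Q$ be the set of answer vectors that lead the algorithm to read exactly $Q$. The events $\{X_Q\in\mathcal E_Q\}$ partition the Hermitian matrices. Under $W\pm H$, the transcript $(Q,s)$ has density $f_Q(s\mp H_Q)\mathbf 1_{\mathcal E_Q}(s)$.

Let $H^Q$ be the Hermitian matrix that agrees with $H$ on $Q$ and its transpose and vanishes elsewhere. Then $\|H^Q\|_F^2\le2q\|H\|_{\max}^2$, and
$$f_Q(s\pm H_Q)=\int_{X_Q=s}f(X\pm H^Q)\,dX_{Q^c}.$$
Apply Cauchy–Schwarz to these two integrals, use (6), integrate over $s\in\mathcal E_Q$, and sum over $Q$. The Bhattacharyya coefficient $\mathrm{BC}$ of the two transcript laws then satisfies
$$\mathrm{BC}\ge1-(n-M)\,q\,\|H\|_{\max}^2\,\mathbb E\|W^{-1}\|^2 .$$
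Since $\mathrm{TV}^2\le2(1-\mathrm{BC})$, it remains to show that $\mathbb E\|W^{-1}\|^2\le C/n^2$.

As $R\succeq I$, it suffices to treat $R=I$. For a unit vector $v$, the variable $1/(v^*W^{-1}v)$ has the Gamma$(n-M+1)$ law. With $k=\lfloor(n-M)/2\rfloor$, this gives
$$\mathbb E(v^*W^{-1}v)^k\le\big(2/(n-M)\big)^k.$$
For $v$ uniform on the complex unit sphere, $\mathbb E|v_1|^{2k}=\binom{M+k-1}{k}^{-1}\ge2^{-M-k}$. Averaging over $v$ yields
$$\mathbb E\|W^{-1}\|^k\le2^{M+k}\big(2/(n-M)\big)^k\le(C/n)^k.$$
Jensen's inequality finishes the proof. ∎

**Lemma 5.** *Let $T_s\succeq0$ have rank at most $K$. Let $B_0,B_1\succeq0$ have norms at most $3M$ and ranges in a common $\mathcal A(\Omega)$ with $|\Omega|\le2K$. Then the covariances $I+T_s+B_0$ and $I+T_s+B_1$ satisfy*
$$\mathrm{TV}_q\le C\sqrt{\chi N/\kappa}\;\|B_1-B_0\|_F. \tag{7}$$

*Proof.* We change a quarter of the snapshots at a time, and use the others as the matrix $W$ of Lemma 4.

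*Reduction to one block.* Split the snapshots into four nearly equal blocks. Divide the segment from $B_0$ to $B_1$ into $j$ equal steps, and consider a step from $B$ to $B'$. With all other parameters fixed, the law of each block changes by $O(1/j)$ in TV. Expanding the product measure, the total change is the sum of the four one-block changes plus a remainder of mass $O(1/j^2)$. We sum over the steps and let $j\to\infty$. It therefore suffices to prove (7), with $B'-B$ on the right, when only one block changes.

The other three blocks then contribute a matrix $W$ as in Lemma 4, with $n\ge\max(1.4M,N/2)$.

*Removing $T_s$.* Write the changing block as $F_sX+Y$. Here $F_sF_s^*=T_s$, the matrix $X$ is standard Gaussian with $K$ rows, and $Y$ has independent $\mathcal{CN}(0,I+B)$ columns. Multiply on the right by a unitary matrix, depending on $X$, that makes all but the first $K$ columns of $X$ zero. This changes neither the block's contribution to $NS$ nor the conditional law of $Y$.

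By (5), changing $B$ to $B'$ in the first $K$ columns of $Y$ costs at most $\sqrt K\|B'-B\|_F$ in TV. This is within (7), because $N/\kappa\ge2$.

*The remaining columns.* Couple the other $m\le N$ columns as $UG$ and $U'G$, where $U=(I+B)^{1/2}$, $U'=(I+B')^{1/2}$ and $G$ is standard Gaussian. Put $\Theta=U'-U$ and $\Xi=GG^*-mI$. The two contributions to $NS$ differ by
$$H=m(B'-B)+\Theta\,\Xi\,U'+U\,\Xi\,\Theta .$$
From $U'\Theta+\Theta U=B'-B$ and $U,U'\succeq I$, we get $\|\Theta\|_F\le\|B'-B\|_F$. The range of $\Theta$ lies in $\mathcal A(\Omega)$. Lemma 1 therefore gives
$$\|B'-B\|_{\max}\le\frac CM\|B'-B\|_F,\qquad \|\Theta e_k\|^2\le\frac CM\|B'-B\|_F^2,\qquad \|Ue_k\|^2=1+B_{kk}\le C,$$
and the last bound also holds for $U'$.

For fixed $x,y$, Bernstein's inequality gives $|x^*\Xi y|\le C\|x\|\|y\|(\sqrt{Nt}+t)$ with probability at least $1-4e^{-t}$. A union bound over the entries yields
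$$\mathbb E\|H\|_{\max}^2\le C\Big(\frac{N^2}{M^2}+\frac{NL}M\Big)\|B'-B\|_F^2=C\chi\frac{N^2}{M^2}\|B'-B\|_F^2 .$$
Apply Lemma 4 conditionally on everything except $W$, and average. Since $q/M^2=1/\kappa$, we obtain (7). ∎

### C. Proof of Theorem 1

**Step 0: preparations.** We first reduce to polynomially bounded amplitudes. The space $\mathcal A(\Omega)$ is the kernel of the composition of the maps $f\mapsto(f_{m+1}-e^{i\omega}f_m)_m$, $\omega\in\Omega$. Each map has norm at most $2$ and a right inverse of norm at most $M$.

Let $\beta=2\alpha+K+5$. Move each frequency by $O(M^{-\beta})$ to obtain an $M^{-\beta}$-separated set $\Omega^\circ$. By the kernel description, each unit vector of $\mathcal A(\Omega)$ is within $O(M^{K-\beta})$ of $\mathcal A(\Omega^\circ)$. Hence $T^\circ=\Pi_{\Omega^\circ}T\Pi_{\Omega^\circ}$ satisfies $\|T^\circ-T\|=O(M^{-\alpha-5})$.

Replacing $T$ by $T^\circ$ changes the law of the data by $O(M^{-4})$ in TV, by (5). It changes each value of $D^2$ by $O(M^{-4})$, since
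$$T^2(T+\kappa I)^{-1}=T-\kappa I+\kappa^2(T+\kappa I)^{-1}.$$
By Lemma 2, we may thus assume
$$T=FF^*,\qquad F=\sum_{\omega\in\Omega}a(\omega)g_\omega^*\in\mathbb C^{M\times K},\qquad \|g_\omega\|\le M^{\beta'}, \tag{8}$$
where $\beta'$ depends only on $K$ and $\alpha$.

We call a quantity *negligible* if it is $O(M^{\beta''-b/2})$ with $\beta''$ independent of $b$. Only finitely many such estimates occur, and we fix $b$ so that all are below $N^{-10}$. The constant in $p\ge C\log M$ is chosen last. It makes
$$\varepsilon^2\kappa=\frac{LM}{pN}\le\frac Lp \tag{9}$$
smaller than any required constant.

Write $\|x\|_R^2=x^*Rx=\|x\|^2+\|F^*x\|^2$. On a fixed subspace of dimension $k$, and for $k+t\le N$, a Gaussian sample covariance satisfies
$$|x^*(S-R)y|\le C\sqrt{(k+t)/N}\,\|x\|_R\|y\|_R$$
for all $x,y$, with probability at least $1-2e^{-t}$ [18, Thm. 5.39].

Condition on $\mathcal I$. Apply this bound to all spaces $U_0+JU_0$, where
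$$U_0=V_\Gamma+\mathcal A(\Omega)+\mathbb Cu_\omega,\qquad |\Gamma|\le K,\quad\omega\in\mathbb G .$$
There are at most $M^{K+2}$ of them, each of dimension $O(L)$. With probability $1-O(M^{-2})$, on each of these spaces,
$$|x^*(S-R)y|\le C_0\varepsilon\|x\|_R\|y\|_R. \tag{10}$$

The same bound holds on the $K+1$ coordinates used for rescaling. The corresponding submatrix of $R$ has least eigenvalue $1$, so the rescaling factor is $1+O(\varepsilon)$. We enlarge $C_0$ so that (10) holds for the rescaled $S$. By Markov's inequality, we may also assume $\|S\|\le M^{\alpha+4}$.

Put $\eta=c_0^2/20$. By Lemma 1, unit vectors in $\mathcal A(\Omega)$ have entries $O(M^{-1/2})$, as do the $u_\omega$. Apply Hoeffding's inequality for sampling without replacement [19] to an orthonormal basis of $\mathcal A(\Omega)$. With probability $1-O(M^{-2})$, for all $x,y\in\mathcal A(\Omega)$ and $\omega\in\mathbb G$,
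$$|\kappa x^*Jy-x^*y|\le\eta\|x\|\|y\|,\qquad|\kappa x^*Ju_\omega-x^*u_\omega|\le\eta\|x\|. \tag{11}$$
The rest of the argument is deterministic.

**Step 1: the scan has no false alarms.** Suppose $\omega$ is at distance at least $r$ from $\Omega$. Then $F^*u_\omega$ is negligible by (2) and (8). So (10) gives $t_\Gamma(\omega)\le2C_0\varepsilon$ for every $\Gamma$ with $|\Gamma|\le K$.

Every selected point is therefore within $r$ of a target. The selected points are more than $2r$ apart, so these targets are distinct, and a $(K+1)$-th point could not pass the test.

From now on $\Gamma$ is the final set. All grid points $\omega$ farther than $2r$ from $\Gamma$ have $t_\Gamma(\omega)\le2C_0\varepsilon$. By (10), these points satisfy
$$|u_\omega^*Tv|\le C\varepsilon\,(1+\|F^*u_\omega\|)\,\|v\|_R\qquad\text{for all }v\in J(V_\Gamma+\mathbb Cu_\omega). \tag{12}$$

**Step 2: the missed part is weak.** Link two targets if they are at most $2r$ apart. Call a connected component *covered* if one of its members is within $3r$ of $\Gamma$. A covered component lies in the window of a point of $\Gamma$.

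Split the sum (8) as $F=F_1+F_2$, over the covered and the uncovered targets. Replacing steering vectors by Taylor polynomials gives a matrix $\tilde F_1$ with columns in $V_\Gamma$, such that $\tilde F_1-F_1$ is negligible.

Let $\mathbb G_2$ be the set of grid points at distance less than $r$ from an uncovered target. On $\mathbb G_2$, inequality (12) holds and $F_1^*u_\omega$ is negligible. Off $\mathbb G_2$, the vector $F_2^*u_\omega$ is negligible. We claim that $s=\|F_2\|$ satisfies
$$s\le1,\qquad s^2\le C\varepsilon\sqrt\kappa. \tag{13}$$

We may assume $s\ge1/N$. By Lemma 3, some $u=u_\omega$ has $\|F_2^*u\|\ge c_0s$, and necessarily $\omega\in\mathbb G_2$. We construct a test vector that cancels the covered targets. Let $z$ minimize
$$\|J(u-F_1z)\|^2+N^{-6}\|z\|^2,$$
and put $x=F_1z$ and $v=J(u-x)$.

Comparison with $z=0$ gives $\|v\|^2\le1/\kappa$ and $\|z\|\le N^3$. The normal equation is $F_1^*v=N^{-6}z$. It gives $\|F_1^*v\|\le N^{-3}$ and $x^*v\ge0$, so $x^*Jx\le|x^*Ju|$. By (11),
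$$(1-\eta)\|x\|^2\le|x^*u|+\eta\|x\|.$$
The term $x^*u$ is negligible, so $\|x\|\le2\eta$.

Using (11) again, together with $\kappa N^{-3}\le\eta s$, we get
$$\|\kappa F^*v-F_2^*u\|\le\kappa\|F_1^*v\|+\|\kappa F_2^*Ju-F_2^*u\|+\kappa\|F_2^*Jx\|\le5\eta s .$$
It follows that
$$\kappa|u^*Tv|\ge c_0^2s^2/2,\qquad \kappa\|v\|_R\le\sqrt\kappa+2s.$$
The vector $v$ differs negligibly from $J(u-\tilde F_1z)$, to which (12) applies. Hence $s^2\le C\varepsilon\sqrt\kappa\,(1+s)^2$. By (9), we may assume $C\varepsilon\sqrt\kappa\le1/4$. This forces $s\le1$ and proves (13).

**Step 3: the compression preserves the misfit.** If $\Gamma=\emptyset$, then $F_1=0$, and Steps 3 and 4 hold with matrices that have no columns.

By (10), $\frac12I\preceq B^*RB\preceq2I$. Let $\Pi_B$ project onto $JV_\Gamma$, and put $G=F^*\Pi_BF$. The function $h(t)=t/(1+t)$ is operator monotone, and
$$h(G)=F^*B(B^*RB)^{-1}B^*F\preceq2F^*BB^*F .$$
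Since $(J-\Pi_B)\tilde F_1=0$, the bounds (11) and (13) give
$$\frac{F^*F}{2\kappa}\preceq F^*JF\preceq G+\zeta I,\qquad \zeta=\frac{C\varepsilon}{\sqrt\kappa}.$$
Now use $h(t/2)\ge h(t)/2$ and $h(t+\zeta)\le h(t)+\zeta$ to obtain
$$h(F^*F/\kappa)\preceq4F^*BB^*F+2\zeta I.$$
Also $Fh(F^*F/\kappa)F^*=T^2(T+\kappa I)^{-1}$. With $\Pi^\perp=\Pi^\perp_{\hat\Omega}$, we conclude that
$$D(\hat\Omega;T)^2/N\le4\|\Pi^\perp TB\|_F^2+2\zeta\|\Pi^\perp F\|_F^2. \tag{14}$$

**Step 4: the fit.** Let $\Pi_1$ project onto $V_\Gamma+\mathcal A(\Omega)$. It commutes with $R$. Put $\Psi=R^{-1}\Pi_1(S-R)B$. By (10), $\|R^{1/2}\Psi\|\le C\varepsilon$, so both $\|\Psi\|$ and $\|F^*\Psi\|$ are $O(\varepsilon)$. Moreover,
$$\Pi_1Z=TB+R\Psi=FX_0+\Psi,\qquad X_0=F^*(B+\Psi),\qquad\|X_0\|\le2 .$$

By Lemma 3, (12) and (13), up to a negligible term,
$$c_0\|F_2F^*B\|\le\max_{\omega\in\mathbb G_2}\|u_\omega^*TB\|\le C\varepsilon .$$
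Thus $\|F_2X_0\|\le C\varepsilon$. With $Z_0=\tilde F_1X_0$, we obtain
$$\Pi_1Z=Z_0+E,\qquad\|E\|\le C\varepsilon.$$

The matrix $Z_0$ is an admissible fit in (3), and its penalty is negligible. Let $\hat Z$ be the fit found by the algorithm. Both matrices have columns in $V_\Gamma$, so $\|\Pi_1Z-\hat Z\|_F^2\le\|E\|_F^2+2/N$. Since $\hat Z-Z_0$ has rank at most $2K$, expanding the square gives
$$\|\hat Z-Z_0\|_F^2\le2\sqrt{2K}\,\|E\|\,\|\hat Z-Z_0\|_F+2/N .$$
Hence $\|\hat Z-Z_0\|_F\le C\varepsilon$, and so $\|\hat Z-FX_0\|_F\le C\varepsilon$.

The fitted coefficient matrix has norm at most $M^{b/2}(\|Z\|_F+1)$, and $\|Z\|\le\|S\|^{1/2}+2$. Therefore $\Pi^\perp\hat Z$ is negligible. Since $TB=FX_0-FF^*\Psi$,
$$\|\Pi^\perp TB\|_F\le C\varepsilon\,(1+\|\Pi^\perp F\|_F).$$
Insert this in (14) and use $\varepsilon\sqrt\kappa\le1$. With $\zeta'=C\varepsilon/\sqrt\kappa\le1/4$,
$$D^2/N\le C\varepsilon^2+\zeta'\sum_{l\le K}\lambda_l\|\Pi^\perp\phi_l\|^2 .$$

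Every $\lambda\ge0$ satisfies
$$\zeta'\lambda\le\frac{\lambda^2}{2(\lambda+\kappa)}+4\kappa\zeta'^2,$$
because either $\lambda/(\lambda+\kappa)\ge2\zeta'$ or $\lambda\le4\kappa\zeta'$. Thus $D^2/N\le C\varepsilon^2+D^2/(2N)$, which gives $D^2\le CL$.

**Step 5: the operation count.** For each of the at most $K+1$ sets $\Gamma$, forming $B$ and $Z$ costs $O(MpL)$. With $v=Ju_\omega-BB^*SJu_\omega$,
$$t_\Gamma(\omega)^2=\|u_\omega^*Z\|^2+\frac{|u_\omega^*(S-I)v|^2}{v^*Sv},$$
where the last term is omitted if $v=0$. This formula involves only the four quantities
$$u_\omega^*Z,\qquad B^*SJu_\omega,\qquad u_\omega^*(S-I)Ju_\omega,\qquad u_\omega^*JSJu_\omega .$$
On the whole grid, the first two require $O(L)$ FFTs. Each of the last two requires summing $O(Mp)$ tapered entries along diagonals, followed by one FFT. The total is $O(MpL+ML^2)=O(qL)$.

For the fit, there are at most $K^K$ choices of $(\gamma_k)$. For each choice, eliminating $X$ from (3) leaves a rational function of $K$ real variables, of degree $O(L)$ and with positive denominator. Its coefficients are computable in $O(ML^2)+L^{O(K)}$ operations. Its values and its Lipschitz constant are $M^{O(1)}$.

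Whether a bounded number of polynomial inequalities of degree $O(L)$ in $K$ real variables have a common solution can be decided in $L^{O(K)}$ arithmetic operations [20]. Bisection on the value, and then on the coordinates, reaches accuracy $1/N$ with $O(L)$ such decisions. For fixed $K$, this cost is $O(qL)$. ∎

### D. Proof of Theorem 2

(a) Let $T,T'$ be supported on $\Omega,\Omega'$, and put $\Delta=T'-T$. We may assume $\|\Delta\|_T\le1$. Let $\Pi_w$ project onto the eigenvectors of $T$ with $\lambda_l\le\kappa$, including its kernel. Set
$$B_0=\Pi_wT\Pi_w,\qquad B_1=\Pi_wT'\Pi_w,\qquad T_s=T-B_0 .$$
The range of $I-\Pi_w$ lies in $\mathcal A(\Omega)$, so $B_0$ and $B_1$ have ranges in $\mathcal A(\Omega\cup\Omega')$. Also,
$$\|B_1-B_0\|_F^2\le(3\kappa/N)\|\Delta\|_T^2,$$
so both have norm at most $3M$. By Lemma 5, passing from $R$ to $R_1=I+T_s+B_1$ costs at most $C\sqrt\chi\,\|\Delta\|_T$.

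The remaining change is $\Delta_1=I+T'-R_1=\Delta-\Pi_w\Delta\Pi_w$. Since $R_1\succeq I+T_s$,
$$N\|R_1^{-1/2}\Delta_1R_1^{-1/2}\|_F^2\le N\sum_{\max(\lambda_k,\lambda_l)>\kappa}\frac{|\phi_k^*\Delta\phi_l|^2}{\max(\lambda_k,\lambda_l)}\le3\|\Delta\|_T^2 .$$
By (5), this change costs at most $\sqrt3\|\Delta\|_T$, even if all the data are read.

(b) Write $D=D(\Omega';T)$, $\Pi^\perp=\Pi^\perp_{\Omega'}$ and $s_l=\|\Pi^\perp\phi_l\|\le1$. We may assume $D\le1$. We have
$$T-T'=\Pi^\perp T+T\Pi^\perp-\Pi^\perp T\Pi^\perp.$$
By (1), each of the first two terms has $\|\cdot\|_T$-norm at most $D$. The third has norm at most $\sqrt{N/\kappa}\sum_{l\le K}\lambda_ls_l^2$.

If $\lambda_l\le\kappa$, then (1) gives $\sqrt{N/\kappa}\,\lambda_ls_l\le\sqrt2D$. If $\lambda_l>\kappa$, it gives $\lambda_ls_l^2\le2D^2/N$. Hence $\|T-T'\|_T\le CD$, and (a) applies. ∎

### E. Proof of Theorem 3

(a) Lemma 2 gives $\lambda_K\ge cM\rho_e$. For each target $\omega$, therefore,
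$$D(\hat\Omega;T)^2\ge N\frac{\lambda_K}{\lambda_K+\kappa}\operatorname{tr}(\Pi^\perp_{\hat\Omega}T)\ge cN\rho\min(1,p\rho_e)\,\|\Pi^\perp_{\hat\Omega}a(\omega)\|^2 .$$
By Theorem 1 and Lemma 2,
$$\prod_{\hat\omega\in\hat\Omega}\min(1,M|\omega-\hat\omega|)\le C\delta^{K-1}Me_*\sqrt L. \tag{15}$$
Under the hypothesis, the right side is less than $(\delta/3)^K$. Each target thus has an estimate within $\delta/(3M)$. These $K$ neighborhoods are disjoint, so each contains exactly one estimate. The other $K-1$ factors in (15) are at least $2\delta/3$, and the claim follows.

(b) Let
$$\eta=c\min\{1,\ Me_*/(\delta\sqrt\chi)\},$$
with $c\le1/4$ small. For $1\le k\le K$, put $x_k=k\delta/M$ and $x_k'=(k+\eta)\delta/M$. Let $\Omega=\{x_k\}$ and $\Omega'=\{x_k'\}$.

No set of at most $K$ points has error below $\eta\delta/(2M)$ for both supports. It suffices to find scenes $T,T'\in\mathcal S(\delta,\rho)$ on these supports with $\mathrm{TV}_q(T,T')\le1/3$.

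*Case $p\rho_e\le1$.* Consider the divided difference on the $2K$ interlacing nodes. Its coefficients have one sign on $\Omega$ and the opposite sign on $\Omega'$. Their moduli are comparable to $\eta^{-1}(M/\delta)^{2K-1}$. Rescale the moduli by a common factor so that they lie in $[\rho,C\rho]$, and use them as the powers of uncorrelated targets in $T$ and $T'$.

The $(m,n)$ entry of $T-T'$ is then, up to sign, the rescaled divided difference of $x\mapsto e^{i(m-n)x}$. The derivative of order $2K-1$ of this function is bounded by $M^{2K-1}$. So the Hermite–Genocchi formula gives
$$\|T-T'\|_{\max}\le C\rho\eta\delta^{2K-1}.$$
By Theorem 2(a),
$$\mathrm{TV}_q^2\le C\chi\frac N\kappa\|T-T'\|_F^2\le C\chi\,\eta^2NMp\rho^2\delta^{4K-2}=C\chi\Big(\frac{\eta\delta}{Me_*}\Big)^2\le\frac19 .$$

*Case $p\rho_e>1$.* Let $\ell_j$ be the Lagrange polynomials for the nodes $\Omega'$, and put $\Lambda=(\ell_j(x_k))_{j,k}$. Then $\Lambda=I+O(\eta)$. With $A=A(\Omega)$ and $A'=A(\Omega')$, the interpolation remainder gives
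$$\|A-A'\Lambda\|_{\max}\le C\eta\delta^K.$$
Take $T=2\rho AA^*$ and $T'=2\rho A'\Lambda\Lambda^*A'^*$. Both belong to $\mathcal S(\delta,\rho)$.

Generate the two data sets with the same $\mathcal{CN}(0,2\rho I)$ waveforms, through $A$ and through $A'\Lambda$. Given the waveforms, the laws differ only in their means. Convexity of relative entropy and Pinsker's inequality give
$$\mathrm{TV}_q^2\le N\rho\|A-A'\Lambda\|_F^2\le C\eta^2NM\rho\,\delta^{2K}=C\Big(\frac{\eta\delta}{Me_*}\Big)^2\le\frac19 .\qquad ∎$$
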